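\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,mathtools,bm,algorithm,algpseudocode,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Err}{Err}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Nonparametric Learning from Stochastically Revealed Preference:\\ Minimax Rates for $n$ Products and $m<n$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
We consider agents who each maximize a random linear utility over $n$ products, subject to a fixed polytope and to $m<n$ budget constraints that change from one agent to the next. A learner sees the constraints and the purchases of $T$ agents and has no parametric model for the utility distribution. We determine the minimax rates of the two basic learning tasks, for fixed $n$ and $m$ and any polytope with a nondegenerate vertex. The first task is to recover the distribution. If the constraints have a density bounded below on a suitable set, and the utilities lie in a compact set of directions that the prices cover, then the minimax Wasserstein error has exact order $T^{-1/(3n-m-2)}$. No adaptive choice of the constraints improves this order. The second task is to predict the distribution of the purchase under new constraints. For arbitrary independent distributions of utilities and constraints, the minimax squared total variation error is $T^{-(m+1)/(2m+1)}$ up to logarithmic factors. Thus each additional constraint makes recovery easier and prediction harder, and the number of products enters only the exponent for recovery.
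\end{abstract}

\section{Introduction}

Revealed preference theory asks what purchases made under budget constraints say about the utility behind them \citep{afriat}. Its learning version \citep{beigman,balcan}, like inverse linear optimization \citep{ahuja}, usually looks for one utility that explains all the data. \citet{birge} proposed a stochastic version in which every customer draws a linear utility from an unknown distribution and then solves a fractional knapsack problem. They gave guarantees for the von Mises--Fisher family and for a corrupted point mass. They also raised four questions. Which distributions of the constraints make the utility distribution learnable? Does the partial information carry a curse of dimensionality of its own? What does a learner gain by choosing the constraints? Do several constraints make learning easier than one, as they conjectured?

In this paper, we take up these questions with no parametric assumption, for linear programs with $n$ variables, a fixed polytope with a nondegenerate vertex, and $1\le m\le n-1$ varying constraints. Suppose the constraints are sufficiently dispersed and their directions cover the support of the utilities (Assumption \ref{assp_rich}). Then recovering the distribution to Wasserstein error $\epsilon$ takes
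$$\Theta\big(\epsilon^{-(3n-m-2)}\big)$$
observations, whether the constraints are random or chosen adaptively. For $m=1$ and $n\ge4$, this is the cube of the sample size needed when the utilities themselves are observed. Each further constraint removes exactly one power of $1/\epsilon$. Prediction behaves differently. With no restriction on either distribution, predicting the law of the purchase to root mean square total variation error $\epsilon$ takes
$$\tilde\Theta\big(\epsilon^{-(4m+2)/(m+1)}\big)$$
observations. This exponent is below four for every $n$. In both statements the hidden factors depend on $n$, $m$ and the polytope.

\textbf{Related Literature:} Earlier work falls into two groups.

Parametric: Generalization rates for a single noiseless objective are now tight \citep{fatemi}. For random objectives, \citet{birge} prove posterior concentration in the von Mises--Fisher family, and \citet{hudson} fit parameterized, context-dependent distributions for integer programs. \citet{kalavasis} settle the identification and efficient estimation of a Gaussian mean when each sample is known only to lie in a convex cell.

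Nonparametric: \citet{kitamura} test random utility models on finitely many budgets, and \citet{foxgandhi} prove identification and consistency for multinomial choice. Three works on rates are closest to ours. \citet{gautier} estimate an $s$-smooth density of random coefficients from binary choices, with rate exponent $s/(2s+2n-1)$. \citet{gao} obtain the Hellinger rate $T^{-1/3}$, up to logarithms, for multivariate current status data, where each observation is an orthant. \citet{lim} find sharp Wasserstein rates for recovering a law from basket option quotes, by estimating its Fourier moments through an inverse Radon transform. These works concern half-spaces and orthants. The cells of a linear program lie between the two, and the exponents of \citet{gautier} and \citet{gao} reappear below at the endpoints $m=n-1$ and $m=1$.

To our knowledge, no nonparametric minimax rate was previously known for the distribution of the objective of a linear program. We set up the model in Section \ref{sec_model}, study recovery in Section \ref{sec_rec} and prediction in Section \ref{sec_pred}, and discuss computation and limitations in Section \ref{sec_disc}. All proofs are in the appendix.

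\section{Model Setup}
\label{sec_model}

Fix $1\le m\le n-1$ and a known bounded polytope $\mathcal X=\{\bm x\in\R^n:\bm g_j^\top\bm x\le c_j,\ j=1,\dots,J\}$ with $\|\bm g_j\|_2=1$. A customer with utility vector $\bm u$ on the unit sphere $\Sph$ solves
\begin{align*}
\text{LP}(\bm u,\bm A,\bm b)\coloneqq\max_{\bm x}\ &\bm u^\top\bm x\\
\text{s.t. }\ &\bm A\bm x\le\bm b,\quad \bm x\in\mathcal X .
\end{align*}
The rows of $\bm A\in\R^{m\times n}$ are price vectors, for instance in money and in time, and $\bm b\in\R^m$ lists the budgets. The model of \citet{birge} has $m=1$ and $\mathcal X=[0,1]^n$.

We write $q=(\bm A,\bm b)$ and consider only those $q$ for which the program is feasible. Let $V(q)$ be the vertex set of the feasible region. Ties are broken lexicographically: the purchase $\bm x^*(\bm u,q)\in V(q)$ is the optimal solution for
$$\bm u^\epsilon\coloneqq\bm u+(\epsilon,\epsilon^2,\dots,\epsilon^n)$$
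for all small $\epsilon>0$.

\begin{assumption}
\label{assp_basic}
The following conditions hold.
\begin{itemize}
\item The polytope $\mathcal X$ has a nondegenerate vertex, i.e., one at which exactly $n$ inequalities are tight.
\item The utilities $\bm u_1,\dots,\bm u_T$ are i.i.d.\ from an unknown distribution $P$ on $\Sph$.
\item The constraints $q_1,\dots,q_T$ are i.i.d.\ from an unknown distribution $\mathcal P_q$, independently of the utilities.
\end{itemize}
\end{assumption}

The learner observes $\mathcal D_T=\{(\bm x_t^*,q_t)\}_{t=1}^T$, where $\bm x_t^*=\bm x^*(\bm u_t,q_t)$ and $T\ge2$. For lower bounds we also allow an \emph{adaptive design}, in which the learner picks each $q_t$ from the past observations and independent randomness. The \emph{demand law} of $P$ at $q$ is
$$\pi_P(\bm x|q)\coloneqq P\{\bm u:\bm x^*(\bm u,q)=\bm x\},\qquad \bm x\in V(q).$$
We write $\mathcal W$ for the $1$-Wasserstein distance, $D_{TV}$ for the total variation distance, $D_{KL}$ for the KL-divergence, and $H^s$ for the $L^2$ Sobolev space of order $s$. We set
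$$d\coloneqq n-1,\qquad \beta\coloneqq(n-m)+\frac{m-1}{2},\qquad \kappa\coloneqq d+2\beta=3n-m-2 .$$
Positive constants $c,C$ may change from line to line. They may depend on $n$, $m$, $\mathcal X$ and the fixed sets and parameters in the hypotheses, but never on $T$ or $P$.

\paragraph{The challenge of the problem.}
An observation places $\bm u_t$ in a cone, and the learner has only partial control over its shape.

\begin{lemma}
\label{lem_cells}
For every $q$ there is a collection $\mathcal C(q)$ of at most $\binom{J+m}{n}$ cones that cover $\R^n$ and have disjoint interiors, such that
\begin{itemize}
\item[(i)] each cone is generated by $n$ linearly independent vectors among the rows of $\bm A$ and $\bm g_1,\dots,\bm g_J$;
\item[(ii)] $\bm x^*(\cdot,q)$ is constant on the interior of each cone.
\end{itemize}
Moreover, for any $q_1,\dots,q_T$, the response pattern $(\bm x^*(\bm u,q_t))_{t\le T}$ takes at most $CT^{d}$ values as $\bm u$ varies.
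\end{lemma}

At least $n-m$ edges of every cone therefore come from a fixed finite list. Whatever the design, the probability of a cone integrates $P$ along these edges, which erases most of its fine structure. This makes recovery hard. It also limits how complicated a demand law can be, which helps prediction. The next two sections quantify these effects.

\section{Recovery Setting}
\label{sec_rec}

In this section, the goal is to estimate $P$ itself. This requires some variation in the constraints.

\begin{assumption}
\label{assp_rich}
There are a nondegenerate vertex $\bm x_0$ of $\mathcal X$, a nonempty open set $\mathcal O\subset\R^n\setminus\{\bm 0\}$, and constants $\rho,\underline p>0$ such that $\mathcal P_q$ is at least $\underline p$ times Lebesgue measure on
$$\mathcal Q_0\coloneqq\{(\bm A,\bm A\bm x):\text{all rows of $\bm A$ lie in }\mathcal O,\ \bm x\in\mathcal X,\ \|\bm x-\bm x_0\|_2\le\rho\}.$$
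We call $\Omega\coloneqq\{\bm a/\|\bm a\|_2:\bm a\in\mathcal O\}$ the set of covered directions.
\end{assumption}

In words, the prices vary over an open set and the budgets vary around the cost of one bundle. No smoothness of $\mathcal P_q$ is needed. The uniform design in the experiments of \citet{birge}, with $\bm a\sim\text{Unif}([1,2]^n)$ and $b\sim\text{Unif}([1,n])$, qualifies for $n\ge5$: take $\bm x_0=\bm e_1+\bm e_2$ and $\mathcal O=(1,2)^n$. If $(\bm A,\bm b)$ is standard Gaussian conditioned on feasibility, we can take $\Omega=\Sph$.

Let $\mathcal M(\mathcal K)$ denote the set of all probability distributions supported on $\mathcal K$.

\begin{theorem}
\label{thm_rec}
Let $\mathcal K\subseteq\Sph$ be compact with nonempty interior.
\begin{itemize}
\item[(i)] Under Assumptions \ref{assp_basic}--\ref{assp_rich}, if $\mathcal K\subseteq\Omega$, there is an estimator $\hat P$ that uses no knowledge of $\mathcal P_q$ and satisfies
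$$\sup_{P\in\mathcal M(\mathcal K)}\E\big[\mathcal W(\hat P,P)\big]\le C\,T^{-1/(3n-m-2)}.$$
\item[(ii)] For every design, random or adaptive, and every estimator $\hat P$,
$$\sup_{P\in\mathcal M(\mathcal K)}\E\big[\mathcal W(\hat P,P)\big]\ge c\,T^{-1/(3n-m-2)},$$
where $c$ depends only on $n$, $m$, $\mathcal X$ and $\mathcal K$.
\end{itemize}
\end{theorem}

If the $\bm u_t$'s were observed, the minimax rate would be $T^{-1/(n-1)}$ for $n\ge4$ \citep{dudley,singh}. The decomposition
$$3n-m-2=(n-1)+2(n-m)+(m-1)$$
explains the difference. The first term is the dimension of the sphere. Each of the $n-m$ fixed edges of a cone costs one derivative to undo, and hence two units of the exponent. What remains is an integral of $P$ over an $(m-1)$-dimensional simplex of prices. As for the Radon transform over planes \citep{helgason}, each of its dimensions costs only half a derivative, because the simplex can be rotated. An additional constraint trades a fixed edge for one that rotates, and saves one unit. The following proposition makes this count precise.

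\begin{proposition}
\label{prop_inv}
Under Assumption \ref{assp_rich}, let $\mathcal K'\subseteq\Omega$ be compact. For every smooth $\phi:\Sph\to\R$ supported in $\mathcal K'$ there is a function $w(q,\bm x)$ such that, with $q\sim\mathcal P_q$,
\begin{align}
\E_q\big[w(q,\bm x^*(\bm u,q))\big]&=\phi(\bm u)\quad\text{for all }\bm u\in\Sph,\label{eq_unb}\\
\E_q\sum_{\bm x\in V(q)}w(q,\bm x)^2&\le C\|\phi\|_{H^\beta}^2 .\label{eq_var}
\end{align}
The constant $C$ does not depend on $\phi$.
\end{proposition}

A single purchase thus gives an unbiased estimate of $\phi(\bm u_t)$. The function $w$ depends on the unknown $\mathcal P_q$, but the learner only needs it to exist. We search for good weights on the observed constraints, following the idea of minimax linear estimation \citep{hirshberg}. Let $\{Y_j\}$ be an orthonormal basis of real spherical harmonics, let $l_j$ be the degree of $Y_j$, and write $P(Y_j)=\int Y_j\,\mathrm dP$. For each $j$, choose $w_t:V(q_t)\to\R$, $t\le T$, to minimize
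\begin{equation}
\label{eq_weights}
\sup_{\bm u\in\mathcal K}\Big|\frac1T\sum_{t=1}^Tw_t(\bm x^*(\bm u,q_t))-Y_j(\bm u)\Big|^2+\frac1{T^2}\sum_{t=1}^T\sum_{\bm x\in V(q_t)}w_t(\bm x)^2,
\end{equation}
and set $\hat y_j=\frac1T\sum_tw_t(\bm x_t^*)$. The estimator in Theorem \ref{thm_rec} is
\begin{equation}
\label{eq_fit}
\hat P\in\argmin_{Q\in\mathcal M(\mathcal K)}\sum_{1\le l_j\le L}l_j^{-2}\big(Q(Y_j)-\hat y_j\big)^2,\qquad L=\lceil T^{1/\kappa}\rceil .
\end{equation}

For the lower bound, we perturb a density by small bumps that have been differentiated once along every $\bm g_j$. Such a bump integrates to zero over a cone in $\mathcal C(q)$ unless it meets the face generated by the price vectors. That face has dimension at most $m$, so any single query detects few bumps. The same arguments give the rates for smooth densities.

\begin{corollary}
\label{cor_smooth}
Under the conditions of Theorem \ref{thm_rec}(i), let $s>0$, and let $\mathcal F$ be the class of densities $f$ supported on $\mathcal K$ with $\|f\|_{H^s}\le R$, where $R$ is a sufficiently large constant. Then
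$$c\,T^{-2s/(2s+3n-m-2)}\le\inf_{\hat f}\sup_{f\in\mathcal F}\E\|\hat f-f\|_{L^2}^2\le C\,T^{-2s/(2s+3n-m-2)} .$$
The lower bound also holds for every adaptive design.
\end{corollary}

The next corollary describes what can be identified, and shows that some coverage condition is necessary.

\begin{corollary}
\label{cor_id}
Under Assumption \ref{assp_basic}, the following statements hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{assp_rich}, for every $P$ on $\Sph$, the law of $(\bm x_t^*,q_t)$ determines the restriction of $P$ to $\Omega$.
\item[(ii)] Let $\Omega'\subset\Sph$ be nonempty and open. If the cone generated by the rows of $\bm A$ misses $\Omega'$ almost surely, then two distinct smooth distributions supported in $\Omega'$ give the same law of $(\bm x_t^*,q_t)$.
\end{itemize}
\end{corollary}

For the uniform design above, part (i) applies to the positive directions with $\max_iu_i<2\min_iu_i$, and part (ii) applies to every open set outside their closure. A von Mises--Fisher density is analytic, so part (i) also shows that its parameters are identified under Assumption \ref{assp_rich}. \citet{birge} take this identifiability as a hypothesis.

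\section{Prediction Setting}
\label{sec_pred}

In this section, we drop Assumption \ref{assp_rich} and the restriction on the support of $P$. Then $P$ need not be identified, but we can still ask for the law of the next purchase. For a predictor $\hat\pi$ that assigns a distribution of bundles to each $q$, define
$$\Err(\hat\pi,\pi_P)\coloneqq\E_q\Big[D_{TV}\big(\hat\pi(\cdot|q),\pi_P(\cdot|q)\big)^2\Big],$$
where $q\sim\mathcal P_q$ is independent of $\mathcal D_T$. We use least squares over all distributions $Q$ on $\Sph$, a grid-free form of the estimator of \citet{fox}:
\begin{equation}
\label{eq_ls}
\hat Q\in\argmin_{Q}\sum_{t=1}^T\sum_{\bm x\in V(q_t)}\big(\pi_Q(\bm x|q_t)-\one\{\bm x=\bm x_t^*\}\big)^2 .
\end{equation}
Its analysis rests on the fact that few customer types can imitate any population on all programs at once.

\begin{proposition}
\label{prop_sparse}
For every distribution $P$ on $\Sph$ and every power of two $N\ge2$, there is a uniform distribution $P^N$ on $N$ utility vectors, not necessarily distinct, such that
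$$\sup_qD_{TV}\big(\pi_{P^N}(\cdot|q),\pi_P(\cdot|q)\big)\le C\,N^{-\frac12-\frac1{2m}}(\log N)^{n+\frac12}.$$
\end{proposition}

Random sampling of types, as used for sparse choice models by \citet{farias}, gives the exponent $1/2$. The general discrepancy bound of \citet{mww} gives $\frac12+\frac1{2(n-1)}$. Proposition \ref{prop_sparse} replaces $n-1$ by $m$. The reason is that each facet of a cone in Lemma \ref{lem_cells} depends on only $m+1$ linear coordinates of $\bm u$, taken from a finite list of choices. We combine this observation with multilevel range searching \citep{matousek93} and its link to discrepancy \citep{larsen}.

\begin{theorem}
\label{thm_pred}
Under Assumption \ref{assp_basic},
$$c\,T^{-\frac{m+1}{2m+1}}\le\inf_{\hat\pi}\sup_{P,\mathcal P_q}\E\big[\Err(\hat\pi,\pi_P)\big]\le C\,T^{-\frac{m+1}{2m+1}}(\log T)^{n+1},$$
where $c$ and $C$ depend only on $n$, $m$ and $\mathcal X$. The upper bound holds for $\hat\pi=\pi_{\hat Q}$, with $\hat Q$ any solution of \eqref{eq_ls}.
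\end{theorem}

With a single budget, the root mean square prediction error is about $T^{-1/3}$ for any fixed number of products, while the recovery error is $T^{-1/(3n-3)}$. The two rates move in opposite directions as $m$ grows. More constraints expose more of $P$, so there is more to see and also more to predict.

\section{Computational Aspects and Discussions}
\label{sec_disc}

\begin{algorithm}[ht!]
\caption{Weighted moments for recovery}
\label{alg_rec}
\begin{algorithmic}[1]
\State Input: dataset $\mathcal D_T$, set $\mathcal K$
\For{each harmonic $Y_j$ of degree at most $\lceil T^{1/\kappa}\rceil$}
\State Minimize \eqref{eq_weights} and set $\hat y_j=\frac1T\sum_tw_t(\bm x_t^*)$
\EndFor
\State Output: a solution $\hat P$ of \eqref{eq_fit}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{Least squares for prediction}
\label{alg_pred}
\begin{algorithmic}[1]
\State Input: dataset $\mathcal D_T$
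\State Form the arrangement of the facet hyperplanes of all cones in $\mathcal C(q_1),\dots,\mathcal C(q_T)$
\State Pick one unit vector in each open region
\State Output: a minimizer $\hat Q$ of \eqref{eq_ls} among distributions on these vectors
\end{algorithmic}
\end{algorithm}

Algorithms \ref{alg_rec} and \ref{alg_pred} summarize the two estimators. All their optimization steps are convex. The vectors in Algorithm \ref{alg_pred} realize every response pattern, so it solves \eqref{eq_ls} exactly by a quadratic program with $O(T^{n-1})$ variables. We close with three remarks.

Query-based model: Theorem \ref{thm_rec} shows that, in the worst case, choosing the constraints improves on a dispersed random design by at most a constant factor. Design still matters for coverage, by Corollary \ref{cor_id}. It may also help for special populations, such as a single point mass.

Multiple constraints: Theorem \ref{thm_rec} confirms the conjecture of \citet{birge} in the nonparametric minimax sense for $m\le n-1$. For fixed $m\ge n$, the proof of the lower bound applies with $m$ replaced by $n$ and gives $cT^{-1/(2n-2)}$; we prove no matching upper bound there. Our upper bound also needs all $m$ rows to range over $\mathcal O$, so it does not cover rows with a prescribed sparsity pattern.

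Dependence on the dimension: The results fix $n$ and let $T$ grow. The constants can grow exponentially in $n$ or faster, and the logarithmic gap in Theorem \ref{thm_pred} remains open. The lower bounds concern nonparametric classes and do not imply a curse of dimensionality for the von Mises--Fisher family.

\begin{thebibliography}{99}
\small
\bibitem[Afriat(1967)]{afriat} Afriat SN (1967) The construction of utility functions from expenditure data. \emph{International Economic Review} 8:67--77.
\bibitem[Ahuja and Orlin(2001)]{ahuja} Ahuja RK, Orlin JB (2001) Inverse optimization. \emph{Operations Research} 49:771--783.
\bibitem[Arias-Castro et~al.(2013)]{arias} Arias-Castro E, Cand\`es EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory} 59:472--481.
\bibitem[Balcan et~al.(2014)]{balcan} Balcan MF, Daniely A, Mehta R, Urner R, Vazirani VV (2014) Learning economic parameters from revealed preferences. arXiv:1407.7937.
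\bibitem[Banaszczyk(1998)]{banaszczyk} Banaszczyk W (1998) Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms} 12:351--360.
\bibitem[Beigman and Vohra(2006)]{beigman} Beigman E, Vohra R (2006) Learning from revealed preference. \emph{ACM Conference on Electronic Commerce}, 36--42.
\bibitem[Birge et~al.(2022)]{birge} Birge JR, Li X, Sun C (2022) Learning from stochastically revealed preference. arXiv:2206.01484.
\bibitem[Chazelle and Welzl(1989)]{chazelle} Chazelle B, Welzl E (1989) Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry} 4:467--489.
\bibitem[Dudley(1969)]{dudley} Dudley RM (1969) The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics} 40:40--50.
\bibitem[Farias et~al.(2010)]{farias} Farias VF, Jagabathula S, Shah D (2010) Sparse choice models. arXiv:1011.4339.
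\bibitem[Fatemi et~al.(2026)]{fatemi} Fatemi P, Maskan H, Sra S, Mohajerin Esfahani P (2026) Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.
\bibitem[Fox and Gandhi(2016)]{foxgandhi} Fox JT, Gandhi A (2016) Nonparametric identification and estimation of random coefficients in multinomial choice models. \emph{RAND Journal of Economics} 47:118--139.
\bibitem[Fox et~al.(2011)]{fox} Fox JT, Kim KI, Ryan SP, Bajari P (2011) A simple estimator for the distribution of random coefficients. \emph{Quantitative Economics} 2:381--418.
\bibitem[Gao and Wellner(2013)]{gao} Gao F, Wellner JA (2013) Global rates of convergence of the MLE for multivariate interval censoring. \emph{Electronic Journal of Statistics} 7:364--380.
\bibitem[Gautier and Kitamura(2013)]{gautier} Gautier E, Kitamura Y (2013) Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81:581--607.
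\bibitem[Helgason(1999)]{helgason} Helgason S (1999) \emph{The Radon Transform}, 2nd ed. Birkh\"auser.
\bibitem[Hirshberg and Wager(2021)]{hirshberg} Hirshberg DA, Wager S (2021) Augmented minimax linear estimation. \emph{Annals of Statistics} 49:3206--3227.
\bibitem[Hudson et~al.(2026)]{hudson} Hudson B, Charlin L, Frejinger E (2026) Contextual preference distribution learning. arXiv:2603.17139.
\bibitem[Kalavasis et~al.(2026)]{kalavasis} Kalavasis A, Mehrotra A, Zampetakis M, Zhou F, Zhu Z (2026) Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341.
\bibitem[Kitamura and Stoye(2018)]{kitamura} Kitamura Y, Stoye J (2018) Nonparametric analysis of random utility models. \emph{Econometrica} 86:1883--1909.
\bibitem[Larsen(2014)]{larsen} Larsen KG (2014) On range searching in the group model and combinatorial discrepancy. \emph{SIAM Journal on Computing} 43:673--686.
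\bibitem[Lim and Zhang(2026)]{lim} Lim T, Zhang Y (2026) Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.
\bibitem[Matou\v{s}ek(1993)]{matousek93} Matou\v{s}ek J (1993) Range searching with efficient hierarchical cuttings. \emph{Discrete \& Computational Geometry} 10:157--182.
\bibitem[Matou\v{s}ek(1999)]{matousek} Matou\v{s}ek J (1999) \emph{Geometric Discrepancy}. Springer.
\bibitem[Matou\v{s}ek et~al.(1993)]{mww} Matou\v{s}ek J, Welzl E, Wernisch L (1993) Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica} 13:455--466.
\bibitem[Newman and Shapiro(1964)]{newman} Newman DJ, Shapiro HS (1964) Jackson's theorem in higher dimensions. \emph{On Approximation Theory}, 208--219. Birkh\"auser.
\bibitem[Singh and P\'oczos(2018)]{singh} Singh S, P\'oczos B (2018) Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
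\bibitem[van der Vaart and Wellner(1996)]{vdv} van der Vaart AW, Wellner JA (1996) \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

This section collects the known results used in the proofs. We also use the standard facts that multiplication by a smooth function and smooth changes of coordinates are bounded on $H^s$, for functions supported in a fixed compact set.

\begin{lemma}[Maximal inequality]
\label{lem_vc}
Let $\mathcal G$ be a measurable VC-subgraph class with envelope $G$, and let $q_1,\dots,q_T$ be i.i.d. Then
$$\E\sup_{g\in\mathcal G}\Big|\frac1T\sum_{t=1}^Tg(q_t)-\E g(q_1)\Big|^2\le\frac{C\,\E G(q_1)^2}{T},$$
where $C$ depends only on the VC index.
\end{lemma}
\begin{proof}
Combine Theorems 2.6.7 and 2.14.1 of \citet{vdv}.
\end{proof}

\begin{lemma}[Smoothing inequality]
\label{lem_smooth}
For distributions $P,Q$ on $\Sph$ and any integer $L\ge1$,
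$$\mathcal W(P,Q)\le\frac CL+C\Big(\sum_{1\le l_j\le L}l_j^{-2}\big(P(Y_j)-Q(Y_j)\big)^2\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
By \citet{newman}, there is a nonnegative zonal polynomial kernel of degree at most $L$, with unit mass and mean displacement $O(1/L)$. Convolving a $1$-Lipschitz function $f$ with it gives $f_L=\sum_{l_j\le L}\alpha_jY_j$ with $\|f-f_L\|_\infty\le C/L$. The convolution does not increase the absolute value of any harmonic coefficient, so $\sum_jl_j^2\alpha_j^2\le\|\nabla f\|_{L^2}^2\le C$. The Cauchy--Schwarz inequality and Kantorovich duality finish the proof.
\end{proof}

\begin{lemma}[Matchings with low crossing number]
\label{lem_match}
Let $m\ge2$. Consider a set system on an even number $N$ of points, in which any $t$ sets divide the points into at most $C_0t^m$ classes. Then there is a perfect matching such that every set separates at most $CN^{1-1/m}$ matched pairs, where $C$ depends only on $C_0$ and $m$.
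\end{lemma}
\begin{proof}
This is the theorem of \citet{chazelle}, in the form of Theorem 5.17 of \citet{matousek}.
\end{proof}

\begin{lemma}[Vector balancing]
\label{lem_bal}
Let $\bm v_1,\dots,\bm v_N$ and $\bm\alpha_1,\dots,\bm\alpha_M$ be vectors in a Euclidean space. There are signs $\sigma_i\in\{\pm1\}$ such that, for a universal constant $C$,
$$\max_j\Big|\sum_i\sigma_i\bm\alpha_j^\top\bm v_i\Big|\le C\sqrt{\log(2M)}\,\max_j\|\bm\alpha_j\|_2\max_i\|\bm v_i\|_2 .$$
\end{lemma}
\begin{proof}
\citet{banaszczyk} shows that vectors of norm at most $1/5$ have a signed sum in any closed convex set of Gaussian measure at least $1/2$. Rescale the $\bm v_i$ and use the set $\{\bm z:|\bm\alpha_j^\top\bm z|\le\sqrt{2\log(4M)}\|\bm\alpha_j\|_2\text{ for all }j\}$.
\end{proof}

\section{Proof of Section \ref{sec_rec}}

We first prove Lemma \ref{lem_cells} and Proposition \ref{prop_inv}. We then construct the hard instances and prove the theorem and its corollaries.

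\subsection{Proof of Lemma \ref{lem_cells}}
\begin{proof}
Add $\delta,\delta^2,\dots,\delta^{J+m}$ to the right-hand sides of the $J+m$ inequalities. For small $\delta>0$, every vertex of the perturbed polytope is nondegenerate, and each of its feasible bases is feasible for the original program. Let $\mathcal C(q)$ consist of the normal cones at the vertices of the perturbed polytope. They cover $\R^n$, have disjoint interiors, and satisfy (i). Each lies in the normal cone of an original vertex, which gives (ii).

For a linear functional $\ell\ne0$, the value $\ell(\bm u^\epsilon)$ is a nonzero polynomial in $\epsilon$. So for small $\epsilon$, the vector $\bm u^\epsilon$ avoids the at most $CT$ facet hyperplanes of the cones in $\mathcal C(q_1),\dots,\mathcal C(q_T)$. The open region containing it determines the response pattern of $\bm u$. These hyperplanes pass through the origin, so they form at most $CT^{n-1}$ regions.
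\end{proof}

\subsection{Proof of Proposition \ref{prop_inv}}
\begin{proof}
\emph{Step 1: Reductions.} Extend $\phi$ to be homogeneous of degree zero. It suffices to prove \eqref{eq_var}, and \eqref{eq_unb} for $\bm u$ outside finitely many hyperplanes through the origin. Indeed, $\bm u^\epsilon$ avoids these hyperplanes for small $\epsilon$, and $\bm x^*(\bm u^\epsilon,q)$ is eventually equal to $\bm x^*(\bm u,q)$ for each $q$. Dominated convergence then gives \eqref{eq_unb} for all $\bm u$.

It also suffices to find $w$ with $\E_q$ replaced by Lebesgue integration over $\mathcal Q_0$. Lebesgue measure on $\mathcal Q_0$ has a density at most $1/\underline p$ with respect to $\mathcal P_q$, and we can multiply $w$ by that density.

An invertible affine change of $\bm x$ acts on $\bm u$ and on $q$ by invertible linear maps. After such a change, and after reducing $\rho$, we may assume that $\bm x_0=\bm 0$ and that $\mathcal X$ agrees with $\R^n_+$ on the ball of radius $\rho$.

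By a partition of unity, we may assume that $\phi$ is supported in a small neighborhood of the direction of one vector $\bm a^\circ\in\mathcal O$. Relabel the coordinates so that $\bm a^\circ=(\bm y^\circ,a_n^\circ)$ with $a_n^\circ\ne0$, and put $\iota(\bm y)=(\bm y,a_n^\circ)$ for $\bm y\in\R^d$. Fix $\delta\in(0,1/2)$ such that
\begin{equation}
\label{eq_delta}
r\,\iota(\bm y)\in\mathcal O\quad\text{whenever }|r-1|\le\delta\text{ and }\|\bm y-\bm y^\circ\|_2\le4\delta .
\end{equation}
Through $\iota$ we regard $\phi$ as a function on $\R^d$ supported in the ball $B(\bm y^\circ,\eta/2)$. The radius $\eta\le\delta$ is fixed in Step 3 and depends only on $\delta$ and $n$.

\emph{Step 2: Splitting $\phi$ into pieces that vary slowly along planes.} Let $k=m-1\le d-1$. Let $\Sigma$ be the set of $d\times k$ matrices $\bm\Theta=(\bm\theta_1,\dots,\bm\theta_k)$ with Frobenius norm one and smallest singular value greater than $1/(2\sqrt k)$. Let $\mu$ be the normalized surface measure on $\Sigma$. If $k=0$, then $\Sigma$ consists of the empty matrix. We claim that
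\begin{equation}
\label{eq_M}
M(\bm\xi)\coloneqq\mu\{\bm\Theta:\|\bm\Theta^\top\bm\xi\|_2\le1\}\ge c\,(1+\|\bm\xi\|_2)^{-k},\qquad\bm\xi\in\R^d .
\end{equation}
This is trivial for $k=0$. Otherwise, since $\mu$ is invariant under rotations of $\R^d$, we may replace $\bm\xi$ by $\|\bm\xi\|_2\,\bm\omega$ with $\bm\omega$ uniform on the unit sphere of $\R^d$. The norm $\|\bm\Theta^\top\bm\omega\|_2$ is at most the length of the projection of $\bm\omega$ on the column space of $\bm\Theta$. As $k\le d-1$, this projection has a $k$-dimensional density that is bounded below near the origin. This proves \eqref{eq_M}.

Define smooth real functions $F_{\bm\Theta}$ through their Fourier transforms,
$$\widehat F_{\bm\Theta}(\bm\xi)=\widehat\phi(\bm\xi)\,\one\{\|\bm\Theta^\top\bm\xi\|_2\le1\}/M(\bm\xi).$$
Fix $\chi\in C_c^\infty(B(\bm y^\circ,\eta))$ equal to one on $B(\bm y^\circ,\eta/2)$, and let $\Psi_{\bm\Theta}=\chi F_{\bm\Theta}$. By Fubini's theorem, $\int\Psi_{\bm\Theta}\,\mathrm d\mu=\chi\phi=\phi$.

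For each $\bm\Theta$, let $\mathcal N=\mathcal N(\bm\Theta)\subseteq\{1,\dots,d\}$ be the first set of size $d-k=n-m$ that maximizes $\Delta_{\bm\Theta}\coloneqq|\det(\bm\Theta,(\bm e_j)_{j\in\mathcal N})|$. The Cauchy--Binet formula gives $c\le\Delta_{\bm\Theta}\le1$. Put
$$D_{\bm\Theta}=\partial_{\bm\theta_1}\cdots\partial_{\bm\theta_k}\prod_{j\in\mathcal N}(-\partial_j).$$
On the support of $\widehat F_{\bm\Theta}$, each $\partial_{\bm\theta_i}$ has symbol of modulus at most one. The Leibniz rule, Plancherel's identity and \eqref{eq_M} therefore give
\begin{align}
\int\|D_{\bm\Theta}\Psi_{\bm\Theta}\|_{L^2}^2\,\mathrm d\mu
&\le C\iint(1+\|\bm\xi\|_2)^{2(n-m)}|\widehat F_{\bm\Theta}(\bm\xi)|^2\,\mathrm d\bm\xi\,\mathrm d\mu\nonumber\\
&=C\int(1+\|\bm\xi\|_2)^{2(n-m)}\frac{|\widehat\phi(\bm\xi)|^2}{M(\bm\xi)}\,\mathrm d\bm\xi\le C\|\phi\|_{H^\beta}^2,\label{eq_energy}
\end{align}
because $2(n-m)+k=2\beta$.

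\emph{Step 3: Writing each piece as a mixture of cells.} Let $\Gamma_{\bm\Theta}\subset\R^d$ be the cone generated by $\bm\theta_1,\dots,\bm\theta_k$ and $-\bm e_j$, $j\in\mathcal N$. Integrating along its $d$ edges gives, for all $\bm y\in\R^d$,
\begin{equation}
\label{eq_ftc}
\Psi_{\bm\Theta}(\bm y)=\Delta_{\bm\Theta}\int D_{\bm\Theta}\Psi_{\bm\Theta}(\bm v)\,\one\{\bm y\in\bm v+\Gamma_{\bm\Theta}\}\,\mathrm d\bm v .
\end{equation}
Suppose $k\ge1$. We truncate the edges $\bm\theta_i$. Let $\ell_{\bm\Theta}$ be the linear functional that equals one at each $\bm\theta_i$ and zero at each $\bm e_j$, $j\in\mathcal N$. Since $\Delta_{\bm\Theta}\ge c$, its norm is bounded uniformly. Fix $\eta\le\delta$ so that $\eta\|\ell_{\bm\Theta}\|\le\delta/2$ for all $\bm\Theta$. For $\sigma>0$, put $\bm v_0=\bm v$, $\bm v_i=\bm v+\sigma\bm\theta_i$, and
$$S\coloneqq\conv(\bm v_0,\dots,\bm v_k)+\cone(-\bm e_j:j\in\mathcal N)=\{\bm y\in\bm v+\Gamma_{\bm\Theta}:\ell_{\bm\Theta}(\bm y-\bm v)\le\sigma\}.$$
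For $t\in[\delta,2\delta]$ and $\bm v\in B(\bm y^\circ,\eta)$, take $\sigma=t-\ell_{\bm\Theta}(\bm v-\bm y^\circ)\in[\delta/2,5\delta/2]$. The last inequality in the description of $S$ then reads $\ell_{\bm\Theta}(\bm y-\bm y^\circ)\le t$. It does not involve $\bm v$, and it holds on the support of $\Psi_{\bm\Theta}$. Multiplying \eqref{eq_ftc} by its indicator thus leaves the left side unchanged and replaces $\bm v+\Gamma_{\bm\Theta}$ by $S$. Averaging over $t$ and $\bm\Theta$, we obtain
$$\phi(\bm y)=\iiint\frac{\Delta_{\bm\Theta}}{\delta}D_{\bm\Theta}\Psi_{\bm\Theta}(\bm v)\,\one\{\delta\le\sigma+\ell_{\bm\Theta}(\bm v-\bm y^\circ)\le2\delta\}\,\one\{\bm y\in S\}\,\mathrm d\sigma\,\mathrm d\bm v\,\mathrm d\mu .$$
In polar coordinates, $\mathrm d\bm v_0\cdots\mathrm d\bm v_k=c\,\sigma^{dk-1}\mathrm d\sigma\,\mathrm d\bm v\,\mathrm d\mu$, and $\sigma\ge\delta/2$ on the support of the integrand. Together with \eqref{eq_energy}, this gives a function $G$ with
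\begin{equation}
\label{eq_G}
\phi(\bm y)=\int G(\bm v_0,\dots,\bm v_k)\,\one\{\bm y\in S\}\,\mathrm d\bm v_0\cdots\mathrm d\bm v_k,\qquad\|G\|_{L^2}\le C\|\phi\|_{H^\beta}.
\end{equation}
Wherever $G\ne0$, we have $\|\bm v_i-\bm y^\circ\|_2\le4\delta$ and $|\det(\bm v_1-\bm v_0,\dots,\bm v_k-\bm v_0,(\bm e_j)_{j\in\mathcal N})|\ge c$. The set $\mathcal N$ is a function of the differences $\bm v_i-\bm v_0$. For $k=0$, the same conclusions follow directly from \eqref{eq_energy} and \eqref{eq_ftc}.

\emph{Step 4: Realizing the cells by linear programs.} Fix $(\bm v_0,\dots,\bm v_k)$ with $G\ne0$, and let $\mathcal B=\{1,\dots,n\}\setminus\mathcal N$, so $|\mathcal B|=m$. Take $r_0,\dots,r_k\in[1-\delta,1+\delta]$, and take $\bm x$ with $\bm x_{\mathcal N}=\bm 0$ and $\bm x_{\mathcal B}\in(0,\rho/n)^m$. Let $\bm A$ have rows $r_i\iota(\bm v_i)$, and let $\bm b=\bm A\bm x$. Then $q=(\bm A,\bm b)\in\mathcal Q_0$ by \eqref{eq_delta}. The determinant bound in Step 3 gives $|\det\bm A_{\mathcal B}|\ge c$, where $\bm A_{\mathcal B}$ consists of the columns in $\mathcal B$.

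Hence $\bm x$ is a vertex of the feasible region, and its normal cone is generated by the rows of $\bm A$ and the vectors $-\bm e_j$, $j\in\mathcal N$. Write any $\bm u$ with $u_n\ne0$ as $r\iota(\bm y)$. It lies in this cone exactly when $r>0$ and $\bm y\in S$, and in its interior exactly when $r>0$ and $\bm y$ is interior to $S$. For fixed $\bm y$, the tuples $(\bm v_i)$ with $\bm y\in\partial S$ form a null set, as we see by translating all $\bm v_i$ together. So for almost all parameters,
\begin{equation}
\label{eq_event}
\one\{\bm x^*(\bm u,q)=\bm x\}=\one\{r>0,\ \bm y\in S\}.
\end{equation}
The map $((\bm v_i),(r_i),\bm x_{\mathcal B})\mapsto q$ is injective, because $\bm A$ determines $(\bm v_i)$, $(r_i)$ and $\mathcal N$, and then $\bm b$ determines $\bm x$. Its Jacobian $\mathcal J=|\det\bm A_{\mathcal B}|\prod_i(|a_n^\circ|r_i^d)$ is bounded below. For $q$ in its image, define
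$$w(q,\bm x')=\frac{G(\bm v_0,\dots,\bm v_k)\,\one\{\bm x'=\bm x\}}{\mathcal J\,(2\delta)^m(\rho/n)^m},$$
and set $w=0$ elsewhere. Changing variables and using \eqref{eq_G} and \eqref{eq_event}, we get $\int w(q,\bm x^*(\bm u,q))\,\mathrm dq=\phi(\bm u)$ whenever $u_n\ne0$; both sides vanish if $r<0$. The same change of variables gives $\int\sum_{\bm x'}w(q,\bm x')^2\,\mathrm dq\le C\|G\|_{L^2}^2\le C\|\phi\|_{H^\beta}^2$.
\end{proof}

\subsection{Key Lemmas for the Lower Bounds}
\label{sec_hard}

Choose $\bm z$ in the interior of $\mathcal K$ that is not parallel to any $\bm g_j$. On the half-space $\bm z^\top\bm u>0$ use the coordinates $\bm u=r(\bm z+\bm y)$ with $r>0$ and $\bm y\in\bm z^\perp\cong\R^d$, so that $\mathrm d\bm u=r^d\,\mathrm dr\,\mathrm d\bm y$. Fix $\delta>0$ such that, for $\|\bm y\|_2\le3\delta$, the direction of $\bm z+\bm y$ lies in $\mathcal K$ and is not parallel to any $\bm g_j$. Let
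$$U=\{1\le r\le2,\ \|\bm y\|_2\le\delta\},\qquad U'=\{1/2\le r\le3,\ \|\bm y\|_2\le2\delta\}.$$
Fix a smooth probability density $f_0$ on $\R^n$ that is positive on $U'$ and supported in $\{1/4\le r\le4,\ \|\bm y\|_2\le3\delta\}$. Fix also nonzero functions $\Phi\in C_c^\infty(B(\bm 0,1))$ and $0\le\zeta\in C_c^\infty((1,2))$.

For small $h>0$, take $M_h\asymp h^{-d}$ disjoint balls $B(\bm y_\nu,h)\subset B(\bm 0,\delta)$ and define
$$\Phi_\nu(\bm u)=\zeta(r)\,\Phi\Big(\frac{\bm y-\bm y_\nu}{h}\Big),\qquad\psi_\nu=h^J\partial_{\bm g_1}\cdots\partial_{\bm g_J}\Phi_\nu .$$
The functions $\Phi_\nu$ have disjoint supports $U_\nu\subset U$ of volume $O(h^d)$, and their derivatives of order $i$ are $O(h^{-i})$. Hence $|\psi_\nu|\le C$, and $\int\psi_\nu=0$. There is thus a constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $\tau\in\{\pm1\}^{M_h}$,
$$f_\tau=f_0+\gamma\sum_\nu\tau_\nu\psi_\nu$$
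is a probability density with $f_\tau\ge c$ on $U'$. Let $P_\tau\in\mathcal M(\mathcal K)$ be the law of $\bm u/\|\bm u\|_2$ under $f_\tau$, and write $\pi_\tau=\pi_{P_\tau}$. Let $\tau^\nu$ be $\tau$ with its $\nu$-th sign reversed, and let $\Ham$ denote the Hamming distance.

The first lemma shows that these distributions are well separated.

\begin{lemma}
\label{lem_sep}
For all small $h$ and all $\tau,\tau'$, there is a smooth $\phi$ supported in $\mathcal K$ such that, for each fixed $s\ge0$,
$$\int\phi\,\mathrm d(P_\tau-P_{\tau'})\ge c\gamma h^d\Ham(\tau,\tau'),\qquad\mathrm{Lip}(\phi)\le\frac Ch,\qquad\|\phi\|_{H^s}^2\le Ch^{d-2s}\Ham(\tau,\tau').$$
Moreover, the density of $P_\tau$ on $\Sph$ has $H^s$ norm at most $C(1+\gamma h^{-s})$.
\end{lemma}
\begin{proof}
Let $\bar\psi_\nu(\bm y)=\int\psi_\nu\,r^d\,\mathrm dr$. It is supported in $B(\bm y_\nu,h)$, and its derivatives of order $i$ are $O(h^{-i})$. By the chain rule,
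$$\partial_{\bm g_j}=(\bm z^\top\bm g_j)\,\partial_r+r^{-1}\bar{\bm g}_j(\bm y)^\top\nabla_{\bm y},\qquad\bar{\bm g}_j(\bm y)=\bm g_j-(\bm z^\top\bm g_j)(\bm z+\bm y),$$
and $\bar{\bm g}_j(\bm y)\ne\bm 0$ for $\|\bm y\|_2\le\delta$. Therefore, uniformly in $\nu$ and $\bm v$,
$$\bar\psi_\nu(\bm y_\nu+h\bm v)=\Big(\int\zeta(r)r^{d-J}\,\mathrm dr\Big)\Big(\prod_{j=1}^J\bar{\bm g}_j(\bm y_\nu)^\top\nabla\Big)\Phi(\bm v)+O(h).$$
The Fourier transform of the leading term is $\widehat\Phi$ times a nonzero polynomial. Its $L^2$ norm is thus a positive continuous function of $\bm y_\nu$ on the closed ball of radius $\delta$. It follows that $\int\bar\psi_\nu^2\ge ch^d$ for small $h$.

Take $\phi=\sum_\nu(\tau_\nu-\tau_\nu')\bar\psi_\nu$, viewed as a function on the sphere. Then $\int\phi\,\mathrm d(P_\tau-P_{\tau'})=\gamma\int\phi^2\,\mathrm d\bm y$, which gives the first bound. The Lipschitz bound and the Sobolev bounds for integer $s$ follow from the derivative bounds and the disjoint supports. Interpolation gives the other values of $s$.
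\end{proof}

The second lemma shows that no query separates them quickly. Its constant is uniform over all $q$, including those with very thin cones.

\begin{lemma}
\label{lem_info}
For every $q$ and $\tau$,
$$\sum_\nu D_{KL}\big(\pi_\tau(\cdot|q),\pi_{\tau^\nu}(\cdot|q)\big)\le C\gamma^2h^{d+n-m}.$$
If the cone generated by the rows of $\bm A$ misses $U$, then $\pi_\tau(\cdot|q)$ does not depend on $\tau$.
\end{lemma}
\begin{proof}
Take $\Gamma\in\mathcal C(q)$. It is generated by $k\le m$ rows $\bm a_1,\dots,\bm a_k$ of $\bm A$ and by the vectors $\bm g_j$, $j\in\mathcal N$, where $|\mathcal N|=n-k$. Let $\Delta>0$ be the absolute determinant of these generators, and let $I_\nu=\int_\Gamma\psi_\nu$. Parameterize $\Gamma$ by its generators and integrate along each $\bm g_j$, $j\in\mathcal N$. This gives
\begin{equation}
\label{eq_face}
I_\nu=(-1)^{n-k}\Delta\,h^J\int_{\R_+^k}\Big(\prod_{j\notin\mathcal N}\partial_{\bm g_j}\Phi_\nu\Big)\Big(\sum_i\lambda_i\bm a_i\Big)\,\mathrm d\bm\lambda .
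\end{equation}
All $I_\nu$ vanish if $\cone(\bm a_1,\dots,\bm a_k)$ misses $U$, which includes the case $k=0$. This proves the last claim.

For $k\ge1$, let $\Lambda$ be the Lebesgue measure of $\{\bm\lambda\in\R_+^k:\sum_i\lambda_i\bm a_i\in U\}$. The integrand in \eqref{eq_face} is $O(h^{-(J-n+k)})$ and vanishes unless $\sum_i\lambda_i\bm a_i\in U_\nu$. Since the sets $U_\nu$ are disjoint,
\begin{equation}
\label{eq_sum}
\sum_\nu|I_\nu|\le Ch^{n-k}\Delta\Lambda .
\end{equation}
Next, $U'$ contains the $\delta'$-neighborhood of $U$ for a fixed $\delta'>0$. So a point of $U$ stays in $U'$ when we add a combination of the $\bm g_j$, $j\in\mathcal N$, with coefficients in $[0,\delta'/n]$. Hence, for every $\tau'$,
\begin{equation}
\label{eq_mass}
P_{\tau'}(\Gamma)\ge c\,\mathrm{vol}(\Gamma\cap U')\ge c\,\Delta\Lambda .
\end{equation}
Finally, $|I_\nu|\le\int|\psi_\nu|\le Ch^d$. Combining this with \eqref{eq_sum} and \eqref{eq_mass}, and reading $0/0$ as zero,
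$$\sum_\nu\frac{(P_\tau(\Gamma)-P_{\tau^\nu}(\Gamma))^2}{P_{\tau^\nu}(\Gamma)}\le\frac{4\gamma^2\max_\nu|I_\nu|\sum_\nu|I_\nu|}{c\,\Delta\Lambda}\le C\gamma^2h^{d+n-k}\le C\gamma^2h^{d+n-m}.$$
The purchase is almost surely a function of the cone containing $\bm u$. The KL-divergence does not increase under such a map and is at most the $\chi^2$-divergence. Summing over the at most $\binom{J+m}n$ cones completes the proof.
\end{proof}

The last lemma is Assouad's method, in the form used for adaptive sensing by \citet{arias}.

\begin{lemma}
\label{lem_assouad}
There is a constant $c_0>0$ with the following property. Suppose $T\gamma^2h^\kappa\le c_0$. Let $p\in\{1,2\}$, and let $\varrho$ be a pseudometric on a space with elements $\theta_\tau$ such that $\varrho(\theta_\tau,\theta_{\tau'})^p\ge\alpha\Ham(\tau,\tau')$. Then every adaptive design and estimator $\hat\theta$ satisfy
$$\max_\tau\E_\tau\big[\varrho(\hat\theta,\theta_\tau)^p\big]\ge c\,\alpha h^{-d},$$
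where $\E_\tau$ is the expectation when $P=P_\tau$.
\end{lemma}
\begin{proof}
Let $\prob_\tau$ be the law of $\mathcal D_T$. The rule that selects $q_t$ from the past is the same for all $\tau$. The chain rule and Lemma \ref{lem_info} thus give
$$\frac1{M_h}\sum_\nu D_{KL}(\prob_\tau,\prob_{\tau^\nu})=\frac1{M_h}\sum_{t=1}^T\E_\tau\sum_\nu D_{KL}\big(\pi_\tau(\cdot|q_t),\pi_{\tau^\nu}(\cdot|q_t)\big)\le CT\gamma^2h^{2d+n-m}.$$
Since $2d+n-m=\kappa$, this is at most $1/2$ when $c_0$ is small. By the Pinsker and Jensen inequalities, the average of $D_{TV}(\prob_\tau,\prob_{\tau^\nu})$ over $\nu$ is at most $1/2$. Hence, for $\tau$ uniform, every estimator $\hat\tau$ has
$$\E\Ham(\hat\tau,\tau)\ge\frac12\sum_\nu\E\big[1-D_{TV}(\prob_\tau,\prob_{\tau^\nu})\big]\ge\frac{M_h}4 .$$
Let $\theta_{\hat\tau}$ be closest to $\hat\theta$ among the $\theta_\tau$. Then $\alpha\Ham(\hat\tau,\tau)\le\varrho(\theta_{\hat\tau},\theta_\tau)^p\le2^p\varrho(\hat\theta,\theta_\tau)^p$, and the claim follows.
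\end{proof}

\subsection{Proof of Theorem \ref{thm_rec}}
\begin{proof}
(i) Fix a smooth function $\chi$ with compact support in $\Omega$ that equals one on $\mathcal K$. Let $w$ be given by Proposition \ref{prop_inv} for $\phi=\chi Y_j$, and note that $\|\chi Y_j\|_{H^\beta}\le C(1+l_j)^\beta$.

By Lemma \ref{lem_cells}, the functions $q\mapsto w(q,\bm x^*(\bm u,q))$, indexed by $\bm u\in\mathcal K$, have at most $Ct^d$ restrictions to any $t$ points. They therefore form a VC-subgraph class whose index is bounded independently of $w$. They are jointly Borel in $(\bm u,q)$ and have the envelope $(\sum_{\bm x}w(q,\bm x)^2)^{1/2}$. By Lemma \ref{lem_vc}, \eqref{eq_unb} and \eqref{eq_var}, the objective \eqref{eq_weights} at the weights $w_t=w(q_t,\cdot)$ has expectation at most $C(1+l_j)^{2\beta}/T$. The same bound holds for its minimum.

The minimizing weights depend only on $q_1,\dots,q_T$. Given these constraints, the squared bias of $\hat y_j$ is at most the first term of \eqref{eq_weights}, and its variance is at most the second. Hence
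\begin{equation}
\label{eq_mom}
\E\big(\hat y_j-P(Y_j)\big)^2\le C(1+l_j)^{2\beta}/T .
\end{equation}
There are at most $Cl^{d-1}$ harmonics of degree $l\ge1$, and $P$ is feasible in \eqref{eq_fit}. By Lemma \ref{lem_smooth} and the triangle inequality,
$$\E\,\mathcal W(\hat P,P)\le\frac CL+C\Big(\frac1T\sum_{l=1}^Ll^{d+2\beta-3}\Big)^{1/2}\le\frac CL+\frac CL\Big(\frac{L^\kappa}T\Big)^{1/2}\le CT^{-1/\kappa},$$
where the second inequality uses $\kappa=d+2\beta\ge3$.

(ii) Take $\gamma=\gamma_0$ and $h=cT^{-1/\kappa}$ with $c$ small. By Lemma \ref{lem_sep} and Kantorovich duality, $\mathcal W(P_\tau,P_{\tau'})\ge ch^{d+1}\Ham(\tau,\tau')$. Lemma \ref{lem_assouad} with $p=1$ bounds the risk below by $ch$.
\end{proof}

\subsection{Proof of Corollary \ref{cor_smooth}}
\begin{proof}
For $\hat f=\sum_{l_j\le L}\hat y_jY_j$, inequality \eqref{eq_mom} gives $\E\|\hat f-f\|_{L^2}^2\le CL^\kappa/T+CL^{-2s}$. Taking $L=\lceil T^{1/(2s+\kappa)}\rceil$ proves the upper bound.

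For the lower bound, take $\gamma=\gamma_0h^s$ and $h=cT^{-1/(2s+\kappa)}$. By Lemma \ref{lem_sep}, the densities of the $P_\tau$ belong to $\mathcal F$ when $R$ is large enough. The bound on $\|\phi\|_{L^2}$ in that lemma and the Cauchy--Schwarz inequality show that their squared $L^2$ distances are at least $c\gamma^2h^d\Ham(\tau,\tau')$. Lemma \ref{lem_assouad} with $p=2$ bounds the risk below by $ch^{2s}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor_id}}
\begin{proof}
(i) By \eqref{eq_unb}, $\int\phi\,\mathrm dP=\E\,w(q_t,\bm x_t^*)$ for every smooth $\phi$ with compact support in $\Omega$. These integrals determine $P$ on $\Omega$.

(ii) Carry out the construction of Section \ref{sec_hard} with $\mathcal K$ a closed cap inside $\Omega'$. The distributions $P_\tau$ are distinct by Lemma \ref{lem_sep}, and their demand laws agree for almost every $q$ by Lemma \ref{lem_info}.
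\end{proof}

\section{Proof of Section \ref{sec_pred}}

\subsection{Proof of Proposition \ref{prop_sparse}}
\begin{proof}
Let $\vartheta=1-1/m$. Let $\mathcal R$ be the family of sets $\{\bm u\in\Sph:\bm x^*(\bm u,q)\in V'\}$ over all $q$ and $V'\subseteq V(q)$. We must bound $\sup_{R\in\mathcal R}|P^N(R)-P(R)|$. Finite sets of points below may contain repetitions.

\emph{Step 1: The structure of $\mathcal R$.} For a linear functional $\ell\ne0$, let
$$\mathcal H_\ell=\{\bm u\in\Sph:\ell(\bm u^\epsilon)>0\text{ for all small }\epsilon>0\}.$$
By Lemma \ref{lem_cells}, every $R\in\mathcal R$ is a disjoint union of at most $\binom{J+m}n$ \emph{cells} $\mathcal H_{\ell_1}\cap\dots\cap\mathcal H_{\ell_n}$, where the $\ell_i$ define the facets of a cone in $\mathcal C(q)$. Each $\ell_i$ vanishes on $n-1$ generators of that cone, and hence on at least $n-1-m$ linearly independent vectors $\bm g_j$. Let $\mathcal E$ be the finite family of annihilators of such sets of $n-1-m$ vectors. Then every $\ell_i$ lies in some $E\in\mathcal E$, and $\dim E=m+1$.

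The signs of $\ell(\bm u),\ell(\bm e_1),\dots,\ell(\bm e_n)$ decide whether $\bm u\in\mathcal H_\ell$. So the sets $\mathcal H_\ell$ have at most $CN^n$ traces on $N\ge2$ points, and $\mathcal R$ has at most $N^C$ traces. In particular, $\mathcal R$ is a VC class.

\emph{Step 2: Matchings.} Fix $E\in\mathcal E$ and a set $Z$ with an even number of points. We claim that $Z$ has a perfect matching in which every $\mathcal H_\ell$ with $\ell\in E\setminus\{0\}$ separates at most $C|Z|^\vartheta$ pairs.

Pick one $\ell$ for each trace on $Z$. Take $\epsilon$ so small that, for these $\ell$ and all $\bm u\in Z$, the value $\ell(\bm u^\epsilon)$ has its limiting sign. Map each $\bm u^\epsilon$ to the dual space $E^*\cong\R^{m+1}$. The traces are then cut out by half-spaces through the origin, whose boundaries contain none of the points. Any $t$ such half-spaces form at most $Ct^m$ regions, so Lemma \ref{lem_match} proves the claim for $m\ge2$. For $m=1$, match consecutive points in angular order; a half-plane then separates at most two pairs.

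\emph{Step 3: A decomposition into blocks.} Let $Y$ consist of $N\ge2$ points, with $N$ a power of two. Take $Z\subseteq Y$ with $|Z|=2^j$, and take $E\in\mathcal E$. Set $Z_0=Z$. For $i<j$, match $Z_i$ as in Step 2 and keep one point of each pair to form $Z_{i+1}$. For $\bm u\in Z$, let $\bm u_{(0)}=\bm u$, and let $\bm u_{(i+1)}$ be the point kept from the pair that contains $\bm u_{(i)}$.

The \emph{$E$-children} of $Z$ are $Z$ itself and the sets $\{\bm u\in Z:\bm u_{(i)}=\bm z\}$ for $i<j$ and $\bm z\in Z_i\setminus Z_{i+1}$. The child indexed by $(i,\bm z)$ has $2^i$ points, and each point lies in at most $j+1$ children. For $\mathcal H=\mathcal H_\ell$ with $\ell\in E\setminus\{0\}$, we have
$$\one_{\mathcal H}(\bm u)=\one_{\mathcal H}(\bm u_{(j)})+\sum_{i<j}\big(\one_{\mathcal H}(\bm u_{(i)})-\one_{\mathcal H}(\bm u_{(i+1)})\big),\qquad\bm u\in Z .$$
This writes $\one_{\mathcal H\cap Z}$ as a combination of indicators of children, with coefficients in $\{0,\pm1\}$. The child $(i,\bm z)$ is used only if $\mathcal H$ separates $\bm z$ from its partner. Hence the children $Z'$ that are used satisfy
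\begin{equation}
\label{eq_children}
\sum|Z'|^\vartheta\le|Z|^\vartheta+\sum_{i<j}C\,2^{(j-i)\vartheta}\,2^{i\vartheta}\le C|Z|^\vartheta\log N .
\end{equation}

Build a tree of depth $n$ with root $Y$, giving each node its $E$-children for all $E\in\mathcal E$. Call the nodes at depth $n$ \emph{blocks}; distinct nodes count separately even if they are equal as sets. Each point lies in at most $C\log^nN$ blocks. Given a cell $\mathcal H_{\ell_1}\cap\dots\cap\mathcal H_{\ell_n}$, expand $\one_{\mathcal H_{\ell_1}\cap Y}$ in the children of the root. Multiply each term by $\one_{\mathcal H_{\ell_2}}$, expand it in its own children, and continue to depth $n$. By \eqref{eq_children}, the blocks used satisfy $\sum|Z'|^\vartheta\le CN^\vartheta\log^nN$. Since each term is at least one, the indicator of the cell on $Y$ is a $\pm1$ combination of at most $CN^\vartheta\log^nN$ blocks.

\emph{Step 4: Halving.} For $\bm u\in Y$, let $\bm v_{\bm u}$ be its incidence vector among the blocks. By Step 3, each trace of $\mathcal R$ on $Y$ can be written as $\one_R(\bm u)=\bm\alpha_R^\top\bm v_{\bm u}$, where
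$$\|\bm v_{\bm u}\|_2^2\le C\log^nN,\qquad\|\bm\alpha_R\|_2^2\le CN^\vartheta\log^nN .$$
There are at most $N^C$ traces, so Lemma \ref{lem_bal} gives signs with
$$\Big|\sum_{\bm u\in R\cap Y}\sigma_{\bm u}\Big|\le CN^{\vartheta/2}(\log N)^{n+1/2}\quad\text{for all }R\in\mathcal R .$$
The whole sphere belongs to $\mathcal R$. We can therefore reverse some signs to make exactly half of them positive, at the cost of doubling this bound. Replacing the uniform distribution on $Y$ by the uniform distribution on the positive half changes the probability of each $R\in\mathcal R$ by at most
$$CN^{\vartheta/2-1}(\log N)^{n+1/2}=CN^{-\frac12-\frac1{2m}}(\log N)^{n+1/2}.$$

Since $\mathcal R$ is a VC class, there are samples of size $2^i$ that approximate $P$ uniformly on $\mathcal R$, with error tending to zero as $i\to\infty$. Start from a large enough sample and halve it down to the required size. The sum of the halving errors is at most a constant times the last one, which proves the proposition.
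\end{proof}

\subsection{Proof of Theorem \ref{thm_pred}}
\begin{proof}
\emph{Upper bound.} For a distribution $Q$, let $f_Q(q)=\pi_Q(\cdot|q)-\pi_P(\cdot|q)\in\R^{V(q)}$, and write $\hat f=f_{\hat Q}$. Let $\bm\xi_t$ be the indicator vector of $\bm x_t^*$ minus $\pi_P(\cdot|q_t)$, and define
$$\|f\|_T^2=\frac1T\sum_t\|f(q_t)\|_2^2,\qquad Z(f)=\frac1T\sum_t\bm\xi_t^\top f(q_t).$$
Comparing $\hat Q$ with $P$ in \eqref{eq_ls} gives $\|\hat f\|_T^2\le2Z(\hat f)$, and hence
\begin{equation}
\label{eq_basic}
\|\hat f\|_T^2\le4Z(\hat f)-\|\hat f\|_T^2 .
\end{equation}
Given $q_1,\dots,q_T$, Hoeffding's lemma shows that for each fixed $f$,
\begin{equation}
\label{eq_subg}
\E\,e^{\lambda Z(f)}\le\exp\big(\lambda^2\|f\|_T^2/(2T)\big).
\end{equation}

Let $\mathcal F_i$ be the class of $f_Q$ with $Q$ uniform on $2^i$ points. By Lemma \ref{lem_cells}, it has at most $\exp(C2^i\log T)$ restrictions to any $2T$ values of $q$. By Proposition \ref{prop_sparse}, there are $\hat f_i\in\mathcal F_i$ with
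$$\sup_q\|\hat f_i(q)-\hat f(q)\|_2\le\epsilon_i\coloneqq C\,i^{n+1/2}\,2^{-i(m+1)/(2m)} .$$
Fix an integer $k\ge1$, and put $\delta_k^2=2^k\log T/T$. We decompose $Z(\hat f)=Z(\hat f_k)+\sum_{i\ge k}Z(\hat f_{i+1}-\hat f_i)$. The $i$-th increment is at most the maximum of $Z(f'-f)$ over $f\in\mathcal F_i$ and $f'\in\mathcal F_{i+1}$ with $\|f'-f\|_T\le\epsilon_i+\epsilon_{i+1}$. By \eqref{eq_subg}, this maximum has expectation at most $C\epsilon_i\sqrt{2^i\log T/T}$. Since $(m+1)/(2m)>1/2$, these bounds sum to at most $C\epsilon_k\delta_k$.

We will twice use the fact that $\E\max_{j\le M}X_j\le\lambda^{-1}\log M$ whenever $\E e^{\lambda X_j}\le1$ for all $j$. With $\lambda=T/16$ and \eqref{eq_subg}, it gives
$$\E\max_{f\in\mathcal F_k}\Big(4Z(f)-\tfrac12\|f\|_T^2\Big)\le C\delta_k^2 .$$
Since $\|\hat f\|_T^2\ge\frac12\|\hat f_k\|_T^2-\epsilon_k^2$, inequality \eqref{eq_basic} now yields
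\begin{equation}
\label{eq_in}
\E\|\hat f\|_T^2\le C(\epsilon_k^2+\delta_k^2).
\end{equation}

To pass to a new $q$, take an independent copy $q_1',\dots,q_T'$ and independent random signs $\sigma_t$. Write $e_t=\|f(q_t)\|_2^2$ and $e_t'=\|f(q_t')\|_2^2$, both of which lie in $[0,2]$. By symmetrization,
\begin{equation}
\label{eq_out}
\E\sup_{f\in\mathcal F_k}\Big(\E_q\|f(q)\|_2^2-2\|f\|_T^2\Big)\le\E\max_{f\in\mathcal F_k}\frac1T\sum_t\Big(\tfrac32\sigma_t(e_t'-e_t)-\tfrac12(e_t'+e_t)\Big)\le C\delta_k^2 .
\end{equation}
The last step uses the same fact, conditionally on both samples, with $\lambda=T/5$ and $(e_t'-e_t)^2\le2(e_t'+e_t)$.

Apply \eqref{eq_out} to $\hat f_k$, which is uniformly within $\epsilon_k$ of $\hat f$, and use \eqref{eq_in}. As $|V(q)|\le\binom{J+m}n$, we obtain
$$\E\big[\Err(\pi_{\hat Q},\pi_P)\big]\le C\,\E\,\E_q\|\hat f(q)\|_2^2\le C(\epsilon_k^2+\delta_k^2).$$
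Choosing $2^k\asymp(T\log^{2n}T)^{m/(2m+1)}$ makes both terms at most $CT^{-(m+1)/(2m+1)}(\log T)^{n+1}$.

\emph{Lower bound.} We first reduce to $m+1$ products. After an affine change of variables, $\mathcal X\subseteq\R_+^n$ and $\mathcal X$ agrees with $\R^n_+$ on a ball of radius $\rho$ around the origin. Let the first $m+1$ columns of $\bm A$ have i.i.d.\ entries uniform on $(1,2)$, let all other entries equal one, and let $\bm b$ be independent and uniform on $[0,\rho]^m$. The feasible region is then $\{\bm x\ge\bm 0:\bm A\bm x\le\bm b\}$.

Consider utilities proportional to $(\bm u',-1,\dots,-1)$, where $\bm u'$ has a density on the unit sphere of $\R^{m+1}$. The remaining $n-m-1$ products are never bought. Almost surely, the first $m+1$ coordinates of the purchase are the unique solution of the program with utility $\bm u'$ and polytope $[0,\rho]^{m+1}$. The design of this smaller program satisfies Assumption \ref{assp_rich} with $\bm x_0=\bm 0$, $\mathcal O=(1,2)^{m+1}$ and a small enough radius.

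It therefore suffices to treat $n=m+1$ under Assumption \ref{assp_rich}, where $2\beta=m+1$ and $\kappa=2m+1$. Use the family of Section \ref{sec_hard}, with $\mathcal K$ a closed cap in $\Omega$, $\gamma=\gamma_0$ and $h=cT^{-1/\kappa}$. For $\tau\ne\tau'$, take $\phi$ from Lemma \ref{lem_sep} and $w$ from Proposition \ref{prop_inv}. By the Cauchy--Schwarz inequality,
\begin{align*}
ch^d\Ham(\tau,\tau')\le\int\phi\,\mathrm d(P_\tau-P_{\tau'})
&=\E_q\sum_{\bm x\in V(q)}w(q,\bm x)\big(\pi_\tau(\bm x|q)-\pi_{\tau'}(\bm x|q)\big)\\
&\le C\big(h^{d-2\beta}\Ham(\tau,\tau')\big)^{1/2}\Err(\pi_\tau,\pi_{\tau'})^{1/2}.
\end{align*}
Thus $\Err(\pi_\tau,\pi_{\tau'})\ge ch^{d+2\beta}\Ham(\tau,\tau')$. Since $\Err^{1/2}$ is a pseudometric, Lemma \ref{lem_assouad} with $p=2$ bounds the risk below by $ch^{2\beta}\ge cT^{-(m+1)/(2m+1)}$.
\end{proof}

\end{document}
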